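# A Least-Squares Proof of the Waveform Conditions for MIMO Radars With Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun and Petropulu bounded the coherence of the data matrix of a colocated MIMO radar and identified the waveforms that minimize their bound. Their setting has uniform linear arrays, orthogonal waveforms, and targets in one range bin, separated enough for the denominator of the bound to be positive. We derive their waveform conditions and coherence estimate in that setting from a single completion of the square. The argument uses no QR decomposition, matrix inverse or eigenvalue estimate, and it gives a lower bound along with the upper bound. Two points in the original statements need correction. Optimality refers to the bound, as it does in the original proof, and the Fejér kernel must be maximized over the admissible separations, as it is in the earlier result on which that proof relies. An example with three transmit antennas shows that the statements fail without these corrections, and that both of our bounds are attained.**

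***Index Terms*—Coherence, least squares, matrix completion, multiple-input multiple-output (MIMO) radar, waveform design.**

## I. Introduction

When a colocated MIMO radar observes few targets, its received samples form a low-rank matrix. MIMO radars with matrix completion (MIMO-MC radars) [1] collect only some of these samples and reconstruct the others. The number of samples in the recovery guarantees of [2] grows with the coherence of the matrix, so waveforms that keep the coherence small are desirable.

Sun and Petropulu [3, Theorem 1] gave two conditions for optimal waveforms. The necessary condition is that every snapshot across the transmit array sends the same total power toward the targets. The sufficient condition, which does not involve the target angles, is that every snapshot has a flat spatial spectrum. An explicit coherence estimate follows in [3, Theorem 2].

The proof in [3] assembles a singular value decomposition (SVD) of the data matrix from two QR decompositions and the SVD of a smaller matrix. This reduces the problem to the least eigenvalue of a Gram matrix. The eigenvalue estimate is imported from Kalogerias and Petropulu [4], who compute two traces and apply a theorem of Wolkowicz and Styan [5]. Bounds of the same type appear in later work on widely separated antennas [6]. The shortest related reduction that we know comes from Hankel matrix completion [7], [8, Lemma 1]. It inverts the Gram matrix and takes a bound on its least eigenvalue as a hypothesis. To recover [3] that way, one must still supply an eigenvalue estimate, for example through Gershgorin's theorem.

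Here we bypass the reduction to eigenvalues. Coherence is determined by the distances from the coordinate vectors to a subspace, and we estimate these distances directly. One short lemma then handles both arrays and bounds the coherence from both sides. The proof relies on no result of [2]–[8].

The ingredients are classical. The lower bound in our lemma is a special case of the Bombieri–Selberg extension of Bessel's inequality [9], and we borrow the expansion of the square used to prove that inequality. The estimate of the cross terms is Gershgorin's bound written for quadratic forms. Variational descriptions of the diagonal of a projector are standard in the study of leverage scores; see, e.g., [10]. Our contribution is the resulting short proof of the theorems of [3], together with a determination of the sense in which they hold.

Section II describes the model. Section III contains the complete proof. Section IV gives the example that makes the two corrections necessary, and Section V concludes.

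*Notation:* The superscripts $*$, $T$ and $H$ indicate conjugate, transpose and conjugate transpose. We write $\mathbf Y^{(i)}$ for row $i$ of $\mathbf Y$, $\mathbf e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm.

## II. Background

### A. Matrix Completion

If $U$ is a $K$-dimensional subspace of $\mathbb C^n$ with orthogonal projector $\mathbf P$, its coherence is

$$\mu(U)=\frac nK\max_i\|\mathbf P\mathbf e_i\|^2\in\Big[1,\frac nK\Big]. \tag{1}$$

Here $\|\mathbf P\mathbf e_i\|=\|\mathbf U^{(i)}\|$ whenever the columns of $\mathbf U$ are an orthonormal basis of $U$.

Take an $n_1\times n_2$ matrix of rank $K$ whose left and right singular vectors form $\mathbf U,\mathbf V$ and span $U,V$. The guarantees of [2] are expressed through two properties:

**(A0)** $\max\{\mu(U),\mu(V)\}\le\mu_0$.

**(A1)** Every entry of $\mathbf U\mathbf V^H$ has modulus at most $\mu_1\sqrt{K/(n_1n_2)}$.

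### B. MIMO-MC Radar

We use the model of [3, Section II-B]. The transmit ($h=t$) and receive ($h=r$) arrays are uniform and linear, with $M_h$ antennas at spacing $d_h$. There are $K\le\min\{M_t,M_r\}$ targets in one range bin, at angles $\theta_k$. At wavelength $\lambda$, their spatial frequencies are $\alpha_k^h=d_h\sin(\theta_k)/\lambda$. For each $h$, these frequencies are at least $\xi_h\in(0,1/2]$ apart modulo 1. The choice $d_h=\lambda/2$ made in [3] will not be needed.

The noise-free data matrix is

$$\mathbf W=\mathbf B\mathbf D(\mathbf S\mathbf A)^T\in\mathbb C^{M_r\times N}. \tag{2}$$

The transmit steering matrix $\mathbf A\in\mathbb C^{M_t\times K}$ has entries $e^{-j2\pi(m-1)\alpha_k^t}$, and $\mathbf B\in\mathbb C^{M_r\times K}$ is its receive counterpart. The invertible diagonal matrix $\mathbf D$ contains the reflection coefficients and Doppler phases. The waveforms are the columns of $\mathbf S\in\mathbb C^{N\times M_t}$, where $N\ge M_t$. They are orthogonal, meaning that $\mathbf S^H\mathbf S=\mathbf I$.

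The Vandermonde matrices $\mathbf A$ and $\mathbf B$ have distinct nodes, so $\mathbf B$ and $\mathbf S\mathbf A$ have full column rank. Hence $\mathbf W$ has rank $K$, and

$$U=\operatorname{range}\mathbf W=\operatorname{range}\mathbf B,\qquad V=\operatorname{range}\mathbf W^H=\operatorname{range}(\mathbf S\mathbf A)^*. \tag{3}$$

Define

$$\beta_M(x)=\frac{\sin^2(\pi Mx)}{M\sin^2(\pi x)},\qquad \bar\beta_h=\max_{\xi_h\le x\le1/2}\beta_{M_h}(x),\qquad \epsilon_h=(K-1)\sqrt{\frac{\bar\beta_h}{M_h}}. \tag{4}$$

The maximum in (4) is present in [4, Theorem 3]. It is replaced by the point value $\beta_{M_h}(\xi_h)$ where that result is quoted in [3], and Section IV shows that it has to be restored.

Each steering vector has squared norm $M_h$. The Fejér kernel $\beta_M$ is even and 1-periodic, so summing a geometric series bounds the inner product of two different steering vectors:

$$\Big|\sum_{m=0}^{M_h-1}e^{j2\pi m(\alpha_k^h-\alpha_l^h)}\Big|=\sqrt{M_h\beta_{M_h}(\alpha_k^h-\alpha_l^h)}\le\sqrt{M_h\bar\beta_h}. \tag{5}$$

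## III. Coherence Bounds and Optimal Waveform Conditions

### A. A Least-Squares Estimate

The following lemma compares the quantities in (1) with the row norms of a nearly orthogonal basis.

**Lemma 1:** *Let the columns of $\mathbf Y\in\mathbb C^{n\times K}$ have squared norm $M>0$ and pairwise inner products of modulus at most $\gamma$. Suppose that $\epsilon=(K-1)\gamma/M<1$. Then the orthogonal projector $\mathbf P$ onto the range of $\mathbf Y$ satisfies, for every $i$,*

$$\frac{\|\mathbf Y^{(i)}\|^2}{M(1+\epsilon)}\le\|\mathbf P\mathbf e_i\|^2\le\frac{\|\mathbf Y^{(i)}\|^2}{M(1-\epsilon)}. \tag{6}$$

*Proof of Lemma 1:* By the Pythagorean theorem,

$$\|\mathbf P\mathbf e_i\|^2=1-\min_{\mathbf c\in\mathbb C^K}\|\mathbf e_i-\mathbf Y\mathbf c\|^2=\max_{\mathbf c\in\mathbb C^K}\Big(2\Re\{\mathbf Y^{(i)}\mathbf c\}-\|\mathbf Y\mathbf c\|^2\Big). \tag{7}$$

Since $2|c_k||c_l|\le|c_k|^2+|c_l|^2$, we have

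$$\Big|\|\mathbf Y\mathbf c\|^2-M\|\mathbf c\|^2\Big|\le\gamma\sum_{k\ne l}|c_k||c_l|\le\epsilon M\|\mathbf c\|^2 .$$

Thus (7) lies between the values of $\max_{\mathbf c}\big(2\Re\{\mathbf Y^{(i)}\mathbf c\}-b\|\mathbf c\|^2\big)$ at $b=M(1+\epsilon)$ and $b=M(1-\epsilon)$. Completing the square shows that this maximum equals $\|\mathbf Y^{(i)}\|^2/b$. □

### B. The Coherence of $\mathbf W$

The spatial spectrum of snapshot $i$ is $S_i(\alpha)=\sum_{m=1}^{M_t}[\mathbf S]_{im}e^{-j2\pi(m-1)\alpha}$, so that $S_i(\alpha_k^t)=[\mathbf S\mathbf A]_{ik}$. Put

$$p_i=\sum_{k=1}^K|S_i(\alpha_k^t)|^2,\qquad \rho(\mathbf S)=\frac{N}{KM_t}\max_i p_i .$$

**Theorem 1 (Optimal Waveform Conditions):** *In the model of Section II-B, suppose that $\epsilon_t<1$. Then*

$$\frac{\rho(\mathbf S)}{1+\epsilon_t}\le\mu(V)\le\frac{\rho(\mathbf S)}{1-\epsilon_t}, \tag{8}$$

*while $\mu(U)$ does not depend on $\mathbf S$. The minimum of the upper bound over all orthogonal waveforms is $1/(1-\epsilon_t)$. It is attained if and only if*

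$$\sum_{k=1}^K|S_i(\alpha_k^t)|^2=\frac{KM_t}{N},\qquad i=1,\dots,N. \tag{9}$$

*A sufficient condition, independent of the target angles, is*

$$|S_i(\alpha)|^2=\frac{M_t}{N},\qquad i=1,\dots,N,\quad \alpha\in\big[-\tfrac12,\tfrac12\big]. \tag{10}$$

The upper bound in (8) is [3, eq. (21)], the quantity minimized in the original proof. The assumption $\epsilon_t<1$ says only that its denominator is positive.

*Proof of Theorem 1:*

*1) The Bounds:* We have $(\mathbf S\mathbf A)^H\mathbf S\mathbf A=\mathbf A^H\mathbf A$. By (5), Lemma 1 therefore applies to $\mathbf Y=(\mathbf S\mathbf A)^*$ with $M=M_t$ and $\epsilon=\epsilon_t$. This matrix has range $V$ and squared row norms $p_i$, which gives (8). The assertion about $U$ follows from (3).

*2) The Conditions:* Summing the squared moduli of the entries of $\mathbf Y$ by rows and by columns gives $\sum_ip_i=KM_t$. So $\rho(\mathbf S)$ is the ratio of the largest $p_i$ to their mean. It is at least 1, with equality exactly when (9) holds. Since $S_i$ is 1-periodic, (10) implies (9).

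*3) Attainment:* Necessity also requires that some orthogonal waveforms satisfy (9), a point not verified in [3]. We use the familiar device of equalizing a diagonal with a discrete Fourier transform (DFT); see, e.g., [11]. Write $\mathbf A\mathbf A^H=\mathbf Q\boldsymbol\Lambda\mathbf Q^H$ with $\mathbf Q$ unitary and $\boldsymbol\Lambda$ diagonal. Let $\mathbf F$ consist of $M_t$ columns of the unitary $N$-point DFT matrix. Then $\mathbf S=\mathbf F\mathbf Q^H$ satisfies $\mathbf S^H\mathbf S=\mathbf I$ and

$$p_i=[\mathbf F\boldsymbol\Lambda\mathbf F^H]_{ii}=\frac{\operatorname{tr}\boldsymbol\Lambda}{N}=\frac{KM_t}{N}.\qquad\square$$

Applying the same lemma to the receive array yields the second theorem of [3].

**Theorem 2 (Coherence of $\mathbf W$):** *In the model of Section II-B, let the waveforms satisfy (9) or (10). Suppose that $\epsilon_t,\epsilon_r<1$, as is the case whenever $K\le\min_h\sqrt{M_h/\bar\beta_h}$ (with $M_h/0=\infty$). Then $\mathbf W$ satisfies **(A0)** and **(A1)** with*

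$$\mu_0=\max_{h\in\{t,r\}}\frac1{1-\epsilon_h}=\max_{h\in\{t,r\}}\frac{\sqrt{M_h}}{\sqrt{M_h}-(K-1)\sqrt{\bar\beta_h}},\qquad \mu_1=\sqrt K\,\mu_0. \tag{11}$$

*Proof of Theorem 2:* The stated bound on $K$ implies $\epsilon_h\le(K-1)/K<1$. Theorem 1 gives $\mu(V)\le1/(1-\epsilon_t)$. Every row of $\mathbf B$ has squared norm $K$, so (5) and Lemma 1 with $\mathbf Y=\mathbf B$ give $\mu(U)\le1/(1-\epsilon_r)$. This proves **(A0)**. By the Cauchy–Schwarz inequality, as in [2],

$$\big|[\mathbf U\mathbf V^H]_{il}\big|\le\|\mathbf U^{(i)}\|\,\|\mathbf V^{(l)}\|\le\frac{\mu_0K}{\sqrt{M_rN}}=\mu_1\sqrt{\frac{K}{M_rN}},$$

which is **(A1)**. □

The argument is deterministic. For random targets that meet the hypotheses almost surely, the conclusion holds with probability 1.

### Remarks

*1) The Coherence Itself:* By (8), condition (9) guarantees $\mu(V)\le1/(1-\epsilon_t)$, and $\mu(V)=1$ forces $\rho(\mathbf S)\le1+\epsilon_t$. If $K=1$, or if the transmit steering vectors are orthogonal, we may take $\gamma=0$ in Lemma 1. Then $\mu(V)=\rho(\mathbf S)$, and (9) is equivalent to $\mu(V)=1$.

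*2) Large Arrays:* Fix $K$, $\xi_t$ and $\xi_r$. By (4),

$$\epsilon_h\le\frac{K-1}{M_h\sin(\pi\xi_h)}.$$

Hence $\mu_0\to1$ as $M_t,M_r\to\infty$, which is the asymptotic optimality stated in [3]. The lower bound in (8) adds a converse: as $M_t\to\infty$, we have $\mu(V)\to1$ if and only if $\rho(\mathbf S)\to1$.

*3) Doppler Shift:* The matrix $\mathbf D$ does not appear in the subspaces (3). The Doppler shifts therefore affect neither $\mu(U)$ nor $\mu(V)$.

## IV. A Numerical Example

The wording of [3, Theorem 1] refers to the lowest value of the coherence, although its proof minimizes the upper bound. We now show that neither condition holds for the exact coherence, and that the maximum in (4) cannot be dropped.

Take $d_t=d_r=\lambda/2$, $M_t=N=3$, $M_r=4$, and two targets at $\pm30^\circ$. Their spatial frequencies are $\pm1/4$. With $\xi_t=\xi_r=1/2$ we get $\epsilon_t=1/3$ and $\epsilon_r=0$, so $\mu(U)=1$. The columns of $\mathbf A$ are $\sqrt2\,\mathbf g_1\mp j\mathbf g_2$, in terms of the orthonormal basis

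$$\mathbf g_1=\tfrac1{\sqrt2}(1,0,-1)^T,\qquad \mathbf g_2=(0,1,0)^T,\qquad \mathbf g_3=\tfrac1{\sqrt2}(1,0,1)^T.$$

### A. Lowest Coherence Without Condition (9)

Let $\mathbf S$ be the real orthogonal matrix that maps $\mathbf g_1,\mathbf g_2,\mathbf g_3$ to

$$\tfrac1{\sqrt6}(1,1,-2)^T,\qquad \tfrac1{\sqrt2}(1,-1,0)^T,\qquad \tfrac1{\sqrt3}(1,1,1)^T,$$

respectively. Then $V$ is the orthogonal complement of $(1,1,1)^T$, so $\mu(V)=1$. However, $(p_1,p_2,p_3)=(5/3,\,5/3,\,8/3)$, which violates (9). Here $\rho(\mathbf S)=4/3$, and the lower bound in (8) is attained.

### B. Flat Spectra Without Lowest Coherence

The matrix $\mathbf S=\mathbf I_3$ satisfies (10). Since $\mathbf e_2\in V$, we have $\mu(V)=3/2$, although the value 1 was achieved above for the same targets. Here $\rho(\mathbf S)=1$, and the upper bound in (8) is attained.

### C. The Maximum of the Kernel

The choice $\xi_t=1/3$, $\xi_r=1/2$ also satisfies the separation hypothesis, and $\beta_3(1/3)=\beta_4(1/2)=0$. Using these point values in (11) would give $\mu_0=1$, and slightly smaller $\xi_t,\xi_r$ would give $\mu_0$ arbitrarily close to 1. Either contradicts the value $\mu(V)=3/2$ found for $\mathbf S=\mathbf I_3$.

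## V. Conclusions

For uniform linear arrays, orthogonal waveforms, and targets in one range bin with $\epsilon_t,\epsilon_r<1$, the waveform conditions and coherence estimate of [3] follow from one least-squares estimate and a comparison of a maximum with a mean. Equal snapshot power toward the targets characterizes the minimizers of the coherence bound, and flat spectra provide it for all angles. The coherence $\mu(V)$ itself equals the peak-to-average ratio of these powers up to a factor between $1/(1+\epsilon_t)$ and $1/(1-\epsilon_t)$, and both extremes can occur.

## References

[1] S. Sun, W. U. Bajwa, and A. P. Petropulu, "MIMO-MC radar: A MIMO radar approach based on matrix completion," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 51, no. 3, 2015, arXiv:1409.3954.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, no. 6, pp. 717–772, 2009.

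[3] S. Sun and A. P. Petropulu, "Waveform design for MIMO radars with matrix completion," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 8, 2015, doi:10.1109/JSTSP.2015.2469641.

[4] D. S. Kalogerias and A. P. Petropulu, "Matrix completion in colocated MIMO radar: Recoverability, bounds & theoretical guarantees," *IEEE Trans. Signal Process.*, vol. 62, no. 2, pp. 309–321, 2014, arXiv:1308.4994.

[5] H. Wolkowicz and G. P. H. Styan, "Bounds for eigenvalues using traces," *Linear Algebra Appl.*, vol. 29, pp. 471–506, 1980.

[6] S. Sun, Y. Hu, K. V. Mishra, and A. P. Petropulu, "Widely separated MIMO radar using matrix completion," arXiv:2308.15636, 2023.

[7] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," arXiv:1304.8126, 2013.

[8] J.-F. Cai, T. Wang, and K. Wei, "Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion," arXiv:1606.01567, 2016.

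[9] E. Bombieri, "A note on the large sieve," *Acta Arith.*, vol. 18, pp. 401–404, 1971.

[10] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa, "Randomized algorithms in numerical linear algebra for scientific computing," arXiv:2610.38157, 2026.

[11] D. P. Palomar, J. M. Cioffi, and M. A. Lagunas, "Joint Tx-Rx beamforming design for multicarrier MIMO channels: A unified framework for convex optimization," *IEEE Trans. Signal Process.*, vol. 51, no. 9, pp. 2381–2401, 2003.
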